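# Extremal Sources for the Two-File Broadcast Caching Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which joint distributions make two correlated files easiest and hardest to cache. We consider lossless delivery of finite-alphabet memoryless sources to $K$ receivers with equal caches, under the peak rate criterion. First, among sources with given entropies, files that are conditionally independent given a shared component need the smallest rate, for every $K$ and every cache capacity. Second, we measure both the cache capacity and the gain over naive multicasting in units of the smaller conditional entropy. For every $K$ and every fixed capacity on this scale, the gain of the doubly symmetric binary source converges, as its crossover probability $p$ tends to zero, to the infimum over all sources. Finally, the two extremes differ for four receivers. At cache capacity $\frac23h(p)$, the binary source needs at least $(\frac1{165}-o(1))h(p)$ more rate than the easiest source with the same entropies. Hence no lower bound that depends only on entropies can be tight for all sources in this network.

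## I. Introduction and Setup

Receiver caches create coded multicast opportunities that reduce the load of a shared link [1]. For two correlated files, Hassanzadeh, Tulino, Llorca and Erkip [2], [3] give lower bounds on the optimal rate that depend only on the entropies of the files. They also propose a two-step scheme whose rate depends on the Gray-Wyner region [4]. Two examples are analyzed in [2]. In the first, the files are conditionally independent given a shared component, and the scheme meets the two-receiver lower bound. In the second, the doubly symmetric binary source (DSBS), a gap remains. The works in [5] and [6] treat libraries built from independent shared subfiles. For two independent files and four receivers, Tian and Chen [7] and Tian [8] give codes and converses that match over most cache capacities.

It is natural to ask whether correlation that cannot be extracted as a shared component is costly for every scheme, or only for two-step schemes. With one receiver it is costly, since the optimal rate is a Gray-Wyner expression [9]. Sun and Jafar [10] show that entropies also fail to determine the capacity of computation broadcast, where the side information is prescribed rather than designed. Best and worst pairs for a Kolmogorov complexity analogue of the Gray-Wyner problem are given in [11]. We know of no such results for the network of [2], [3], in which several receivers have caches of equal capacity.

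In this paper, we show that the two examples of [2] are the extremes of this problem.

- Sources of the first kind minimize the rate among sources with the same entropies (Theorem 1). As a result, converses for independent files transfer to correlated files.
- When the cache capacity is a fixed multiple of the smaller conditional entropy, the DSBS has the least possible normalized gain in the limit $p\to0$. The same holds for any two nearly identical files whose letter probabilities stay bounded away from zero (Theorem 2).
- With four receivers, this least gain is at most $18/55$, whereas sources of the first kind reach $1/3$ (Theorem 3).

The first two results hold for every number of receivers and do not require knowing the optimal trade-off. They are proved by converting an arbitrary scheme for one source into a scheme for another. No linearity or uncoded placement is assumed.

Sec. II formulates the problem, and Sec. III develops the tools for converting schemes. Secs. IV and V identify the easiest and hardest sources. Sec. VI separates them for four receivers, and Sec. VII concludes.

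## II. Network Model and Problem Formulation

We use the model of [2], [3]. A source $X=(X_1,X_2)$ on finite alphabets generates an i.i.d. library $X^n=(X_1^n,X_2^n)$. Logarithms are binary, and $h(\cdot)$ is the binary entropy function. We write
$$\bar j=3-j,\qquad a_j=H(X_j|X_{\bar j}),\qquad \beta=\min\{a_1,a_2\}.$$
A scheme for $K$ receivers has three components.

- **Cache encoder:** receiver $k$ stores a function $Z_k$ of the library, of at most $nM$ bits.
- **Multicast encoder:** for each demand $d\in\mathcal D=\{1,2\}^K$, the sender broadcasts a function $Y_d$ of the library, of expected length at most $nR$ bits.
- **Decoders:** receiver $k$ estimates $X_{d_k}^n$ from $(d,Z_k,Y_d)$.

**Definition 1.** The rate-memory function $R_K^*(M;X)$ is the least $R$ such that $(M,R)$ lies in the closure of the set of pairs achievable with vanishing error probability as $n\to\infty$.

This function is convex, nonincreasing and continuous in $M$. Let $R=R_K^*(M;X)$ and $\epsilon>0$. By Fano's inequality, some scheme satisfies, for all $k$ and $d$,
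$$H(Z_k)\le n(M+\epsilon),\quad H(Y_d)\le n(R+\epsilon),\quad H(X^n_{d_k}|Z_k,Y_d)\le n\epsilon. \tag{1}$$

Naive multicasting compresses the library, stores the same part in every cache, and broadcasts the rest at rate $H(X)-M$. We measure the saving over this baseline.

**Definition 2.** The *gain* attainable with cache capacity at most $M$ is
$$G_K(M;X)=\max_{0\le M'\le M}\big[H(X)-M'-R_K^*(M';X)\big].$$

The gain is concave, nondecreasing and continuous in $M$. Since $R_K^*(0;X)\le H(X)$ and $M+R_K^*(M;X)\ge H(X_j)$, it lies in $[0,\beta]$.

**Definition 3.** A source is *decomposable* if some variable $V$ is a function of $X_1$, is also a function of $X_2$, and makes $X_1-V-X_2$ a Markov chain.

These are the sources of [2, Example 1]. They include independent files, and they satisfy $H(V)=I(X_1;X_2)$ and $H(X_j|V)=a_j$.

**Definition 4.** Fix $\pi>0$. A source is *$p$-close* if $X_1$ and $X_2$ have the same alphabet, every letter has probability at least $\pi$ under both marginals, and $\mathbb P(X_1\ne X_2)=p>0$.

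The DSBS with crossover probability $p$ is $p$-close with $\pi=1/2$.

## III. Converting Schemes Between Sources

The first lemma turns entropy conditions into a scheme. Each receiver decodes its cache content jointly with the broadcast, which is a random-binning form of the interference elimination in [7].

**Lemma 1.** Let $W$ be a finite random variable independent of $X^n$. Let $Z_k$ and $Y_d$ be finite random variables jointly distributed with $(W,X^n)$ such that, for all $k$ and $d$,
$$H(Z_k|Y_d,W)\le nM,\quad H(Z_k,Y_d|W)\le nS,\quad H(X^n_{d_k}|Z_k,Y_d,W)\le n\epsilon.$$

(i) If also $H(Y_d|Z_k,W)\le nR$ for all $k,d$, and $S\le M+R$, then $R_K^*(M;X)\le R+2\epsilon$.

(ii) In all cases, $G_K(M;X)\ge H(X)-S-2\epsilon$.

*Proof.* (i) Use many independent blocks, with the copies of $W$ as public randomness. In each block, the sender draws all $Z_k$ and $Y_d$ from their conditional law given $(W,X^n)$. Receiver $k$ stores a random bin index of its $Z_k$ sequence, at a rate just above $M$. The sender broadcasts a bin index of the $Y_d$ sequence at a rate just above $R$, and a bin index of each file at a rate just above $\epsilon$.

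By the Slepian-Wolf theorem with side information [12], receiver $k$ recovers both sequences and then its file. There are finitely many pairs $(k,d)$, so all the randomness can be fixed while keeping every error probability small.

(ii) Concatenate $K$ independent copies, shifting the roles of the receivers cyclically. The hypotheses then hold with block length $Kn$, and $H(Z_k|W)=Kn\zeta$ for some $\zeta\le S$ that does not depend on $k$. Put $M'=\min\{M,\zeta\}$ and $R=S-M'$. Then $H(Z_k|Y_d,W)\le KnM'$ and $H(Y_d|Z_k,W)\le Kn(S-\zeta)\le KnR$. Apply (i) with $M'$. ∎

We will run two copies of a given scheme, with a different file made public in each. The next lemma bounds their combined cost.

**Lemma 2.** Let $Z$ and $Y$ be functions of $X^n$ with $H(X_j^n|Z,Y)\le n\epsilon$ for some $j$. Then
$$H(Z|Y,X_1^n)+H(Z|Y,X_2^n)\le H(Z)+n\epsilon,$$
the same holds with $Z$ and $Y$ exchanged, and
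$$H(Z,Y|X_1^n)+H(Z,Y|X_2^n)\le H(Z)+H(Y)-nI(X_1;X_2)+n\epsilon.$$

*Proof.* Take $j=1$. Since $H(Z|Y,X_2^n)\le H(X_1^n|Y)$, the first sum is at most $H(Z,X_1^n|Y)\le H(Z)+n\epsilon$. For the last claim, add $H(Z,Y|X_2^n)\le na_1$ to $H(Z,Y|X_1^n)\le H(Z)+H(Y)+n\epsilon-nH(X_1)$. ∎

We also use the standard *extraction* theorem [13, Ch. 17]. Let $(U,W)$ be finite and $0\le r\le H(U|W)$. For $L$ i.i.d. copies, there is a string $\phi(U^L)$ of $Lr-o(L)$ bits that is, up to total variation $o(1)$, uniform and independent of $W^L$. Terms $o(1)$ and $o(L)$ in the proofs refer to $L\to\infty$ with everything else fixed. All alphabets involved have size $2^{O(L)}$, so a change of $o(1)$ in total variation changes entropies by $o(L)$.

Reversing an extractor, as in [14], embeds given data in a simulated source.

**Lemma 3.** Let $W,U_1,\dots,U_s$ be functions of a finite random variable $\Omega$, and let $0\le r_i\le H(U_i|W,U_1,\dots,U_{i-1})$. Let $B_i$ be strings of $Lr_i-o(L)$ bits whose joint law is within total variation $o(1)$ of uniform.

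From these strings and fresh randomness, one can generate sequences $\tilde W$ and $\tilde\Omega$ of length $L$, with $\tilde W$ depending only on the fresh randomness, such that for all functions $P,Q$ of $\Omega$,
$$H(\tilde P|\tilde Q,\tilde W)\le LH(P|Q,W)+o(L),$$
$$H(B_i|\tilde Q,\tilde W)\le LH(U_i|Q,W)+o(L).$$
Here $\tilde P$ and $\tilde Q$ are obtained by applying $P$ and $Q$ to each component of $\tilde\Omega$.

*Proof.* Extract $\phi_i(U_i^L)$ at rate $r_i$, nearly independent of $(W^L,U_1^L,\dots,U_{i-1}^L)$. By induction, $\phi=(\phi_i(U_i^L))_i$ is nearly uniform and independent of $W^L$. After deleting $o(L)$ bits, we may assume that $\phi_i$ and $B_i$ have equal lengths.

Draw $\tilde W$ independently with the law of $W^L$. Then draw $\tilde\Omega$ from the law of $\Omega^L$ given $W^L=\tilde W$ and $\phi=B$, choosing arbitrarily if this event has probability zero. The laws of $(\tilde W,B,\tilde\Omega)$ and $(W^L,\phi,\Omega^L)$ are within total variation $o(1)$. Both inequalities hold for the latter triple, and the claim follows. ∎

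## IV. Lower Bounds from Decomposable Sources

**Theorem 1.** Let $X$ be any source, and let $X^\circ$ be a decomposable source with the same conditional entropies $a_1,a_2$. For every $K$ and $M$,
$$G_K(M;X)\le G_K(M;X^\circ).$$
If also $H(X^\circ)=H(X)$, then
$$R_K^*(M;X)\ge R_K^*(M;X^\circ).$$

*Proof.* Let $R=R_K^*(M;X)$, and take a scheme for $X$ satisfying (1). Consider a library of $X^\circ$ with block length $N=Ln$ and shared component $V^N$. From file $j$, extract a string $B_j$ of $Na_j-o(L)$ bits, nearly uniform and independent of $V^N$. Then
$$H\big((X_j^\circ)^N\,\big|\,V^N,B_j\big)=o(L). \tag{2}$$

For each $j$, apply Lemma 3 to $B_j$ with $\Omega=X^n$, $W=X^n_{\bar j}$ and $U_1=X_j^n$. Denote the resulting sequences $\tilde W,\tilde Z_k,\tilde Y_d$ by $W^{(j)},Z_k^{(j)},Y_d^{(j)}$. Set
$$W^\circ=(W^{(1)},W^{(2)}),\quad Z_k^\circ=(V^N,Z_k^{(1)},Z_k^{(2)}),\quad Y_d^\circ=(V^N,Y_d^{(1)},Y_d^{(2)}).$$
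The variable $W^\circ$ is independent of the library. Subadditivity and Lemmas 2 and 3 give, up to $o(L)$,
$$\begin{aligned}
H(Z_k^\circ|Y_d^\circ,W^\circ)&\le N(M+2\epsilon),\\
H(Y_d^\circ|Z_k^\circ,W^\circ)&\le N(R+2\epsilon),\\
H(Z_k^\circ,Y_d^\circ|W^\circ)&\le N\big(M+R+H(V)-I(X_1;X_2)+3\epsilon\big).
\end{aligned}$$
If $d_k=j$, Lemma 3 also gives $H(B_j|Z_k^\circ,Y_d^\circ,W^\circ)\le N\epsilon+o(L)$. By (2), the same bound holds for the requested file.

Note that $H(V)-I(X_1;X_2)=H(X^\circ)-H(X)$. Apply Lemma 1, and let $L\to\infty$ and then $\epsilon\to0$. When $H(X^\circ)=H(X)$, part (i) gives $R_K^*(M;X^\circ)\le R$. In general, part (ii) gives $G_K(M;X^\circ)\ge H(X)-M-R$. Using this at every $M'\le M$ proves the claim on gains. ∎

In particular, all decomposable sources with the same $a_1,a_2$ have the same gain as independent files with these entropies.

**Corollary 1.** Let $\lambda\ge1$. Suppose that $\lambda M+R\ge\kappa$ holds for all achievable pairs with $K$ receivers and two independent files of unit entropy. Then every source with $a_1=a_2=a$ satisfies
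$$\lambda M+R_K^*(M;X)\ge H(X)-(2-\kappa)a.$$

*Proof.* By scaling, independent files of entropy $a$ have gain at most $(2-\kappa)a+(\lambda-1)M$. By Theorem 1, so does $X$. ∎

**Example 1.** For four receivers and two independent unit files, [8, Prop. 4.9] gives $14M+11R\ge20$, $9M+8R\ge14$ and $3M+3R\ge5$. Hence, with four receivers, every source with $a_1=a_2=a$ obeys
$$\begin{aligned}
14M+11R&\ge11H(X)-2a,\\
9M+8R&\ge8H(X)-2a,\\
3M+3R&\ge3H(X)-a.
\end{aligned}$$

## V. An Achievable Scheme for All Sources and Its Worst-Case Optimality

For $m>0$, define the worst normalized gain
$$\gamma_K(m)=\inf_{X:\ \beta>0}\frac{G_K(m\beta;X)}{\beta},$$
where the infimum is over sources on all finite alphabets. Put
$$\ell=\log(1/p),\qquad \eta=\frac{\log\ell}{\ell}.$$
From now on, $p$ is sufficiently small, and constants in $O(\cdot)$ depend only on $K$, $m$ and $\pi$.

**Theorem 2.** For fixed $K$, $m>0$ and $\pi>0$, every $p$-close source satisfies
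$$\gamma_K(m)\le\frac{G_K(m\beta;X)}{\beta}\le\gamma_K(m)+O(\eta).$$

The left inequality is the definition. For the right one, we show that a good scheme for a $p$-close source must have a special structure, and that this structure lets it serve any other source.

### A. Structure of schemes for close sources

Let $E=\{i:X_{1i}\ne X_{2i}\}$. Given any letter of $X_j$, a disagreement has probability at most $p/\pi$. The alphabet has at most $1/\pi$ letters. Therefore
$$np\log(\pi/p)\le H(E|X_j^n)\le na_{\bar j}\le nh(p)+np\log(1/\pi), \tag{3}$$
so $a_1$, $a_2$ and $\beta$ all equal $p\ell+O(p)$.

Write $\mathsf H=H/(n\beta)$. We write $x\lesssim y$ for $x\le y+O(\eta)$, and $x\approx y$ for $|x-y|=O(\eta)$. Let
$$g=G_K(m\beta;X)/\beta\in[0,1].$$
Choose $M\le m\beta$ attaining this gain, and fix a scheme satisfying (1) with $\epsilon=p$. Then
$$\mathsf H(Z_k)\lesssim m,\quad \mathsf H(Z_k)+\mathsf H(Y_d)\lesssim\mathsf H(X^n)-g,\quad \mathsf H(X^n_{d_k}|Z_k,Y_d)\approx0. \tag{4}$$

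The next lemma splits the disagreements into nearly independent parts. Each broadcast nearly reveals each part to a holder of one of the two files.

**Lemma 4.** Let $\mathcal F$ be the set of maps $f:\mathcal D\to\{1,2\}$. There are functions $E_f$ of $X^n$, and weights $w_f\ge0$ summing to one, with the following properties. Write $E_S=(E_f)_{f\in S}$ and $w(S)=\sum_{f\in S}w_f$. For $j=1,2$:

(a) $\mathsf H(E_S|E_{S'},X_j^n)\approx w(S)$ for all disjoint $S,S'\subseteq\mathcal F$;

(b) $\mathsf H(X^n|E_{\mathcal F},X_j^n)\approx0$;

(c) $\mathsf H(E_f|Y_d,X^n_{\bar j})\approx0$ whenever $f(d)=j$.

*Proof.* Fix $d$. By (3) and (4),
$$\mathsf H(X^n|Y_d)\lesssim \mathsf H(Z_1)+\mathsf H(X^n|X^n_{d_1})\lesssim m+1,$$
so $H(X_1^n|Y_d)=O(np\ell)$.

We first reveal a few letters in order to estimate the others, as in the pinning arguments of [15], [16]. For a uniformly random permutation $\sigma$ and $0\le t<n$, let
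$$u_t=\mathbb E_\sigma\, H\big(X_{1\sigma(t+1)}\,\big|\,Y_d,X_{1\sigma(1)},\dots,X_{1\sigma(t)}\big).$$
These numbers are nonincreasing and sum to $H(X_1^n|Y_d)$. At $t=\lfloor n/\ell\rfloor$ we thus have $u_t=O(p\ell^2)$. Hence some fixed set $J$ of at most $n/\ell$ positions satisfies
$$\sum_{i=1}^nH(X_{1i}|Y_d,X_{1J})=O(np\ell^2).$$

Let $\hat X_i$ be the most likely value of $X_{1i}$ given $(Y_d,X_{1J})$, and let $\Lambda_j=\{i:X_{ji}\ne\hat X_i\}$. Every pmf $q$ satisfies $1-\max q\le-\log\max q\le H(q)$, so $\mathbb E|\Lambda_1|=O(np\ell^2)$. The same bound holds for $\Lambda_2\subseteq\Lambda_1\cup E$. Moreover,
$$H(\Lambda_j|Y_d,X_j^n)\le H(X_{1J}|X_j^n)\le na_1/\ell=O(np). \tag{5}$$

At a disagreement, at least one file differs from the estimate. So the sets $E_{d,1}=E\setminus\Lambda_1$ and $E_{d,2}=E\cap\Lambda_1$ partition $E$ and satisfy $E_{d,j}\subseteq\Lambda_{\bar j}$. Assign to each subset $F$ of $\Lambda_{\bar j}$ the probability $\ell^{-2|F|}(1+\ell^{-2})^{-|\Lambda_{\bar j}|}$. Since entropy is at most cross-entropy,
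$$H(E_{d,j}|\Lambda_{\bar j})\le2np\log\ell+\mathbb E|\Lambda_{\bar j}|\log(1+\ell^{-2})=O(np\log\ell). \tag{6}$$

Carry out this construction for every demand, and define
$$E_f=\bigcap_{d\in\mathcal D}E_{d,f(d)},\qquad w_f=\frac{\mathbb E|E_f|}{np}.$$
The sets $E_f$ partition $E$, so the weights sum to one. We have $H(E_f|E_{d,f(d)})\le\mathbb E|E|=np$. Together with (5) and (6), this proves (c).

By concavity, $H(E_f)\le nh(w_fp)\le w_fnp\ell+O(np)$. This gives $\mathsf H(E_S)\lesssim w(S)$, and hence the upper bound in (a). By (3), $\mathsf H(E_{\mathcal F}|X_j^n)\gtrsim1$. Therefore
$$\mathsf H(E_S|E_{S'},X_j^n)\ge\mathsf H(E_{\mathcal F}|X_j^n)-\mathsf H(E_{\mathcal F\setminus S})\gtrsim w(S),$$
which completes (a). Finally, (b) follows from $\mathsf H(X^n|X_j^n)\approx1\approx\mathsf H(E_{\mathcal F}|X_j^n)$. ∎

### B. Proof of Theorem 2

Let $X'$ be any source, with parameters $a_1',a_2'$ and $\beta'>0$. We convert the scheme fixed above into a scheme for $X'$.

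**Segmentation.** Put $r_f=\min_jH(E_f|E_{\mathcal F\setminus\{f\}},X_j^n)$. By Lemma 4(a), $r_f/(n\beta)\approx w_f$. Take a library of $X'$ made of segments $I_f$ of lengths $\lceil Lr_f/\beta'\rceil$. For large $L$, its total length $N$ satisfies
$$N\beta'=Ln\beta\,(1+O(\eta)).$$

Let $X'_{j,f}$ denote file $j$ on segment $I_f$. Extract from it $|I_f|a_j'-o(L)$ bits, nearly uniform and independent of $X'_{\bar j,f}$. Cut these into a string $B_{j,f}$ of $Lr_f-o(L)$ bits and a remainder $C_{j,f}$. Then
$$H(X'_{j,f}|X'_{\bar j,f},B_{j,f},C_{j,f})=o(L), \tag{7}$$
$$H(X'_{j,f},C_{\bar j,f}|B_{j,f})\le|I_f|\big(H(X')-2\beta'\big)+o(L). \tag{8}$$
In (8), the file contributes $H(X'_j)-\beta'$ per letter, and the remainder contributes $a'_{\bar j}-\beta'$.

**Cache and multicast variables.** For each $j$, apply Lemma 3 to the strings $(B_{j,f})_f$, with $\Omega=X^n$, $W=X^n_{\bar j}$ and $U_f=E_f$. These strings are jointly nearly uniform because they come from disjoint segments. Call the resulting sequences $W^{(j)},Z_k^{(j)},Y_d^{(j)}$.

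Let $P_d$ consist of the pairs $(X'_{j,f},C_{\bar j,f})$ with $j=f(d)$, one for each $f$. Thus $P_d$ contains one whole file on each segment. Set
$$W'=(W^{(1)},W^{(2)}),\quad Z_k'=(Z_k^{(1)},Z_k^{(2)}),\quad Y_d'=(Y_d^{(1)},Y_d^{(2)},P_d).$$
The variable $W'$ is independent of the library.

**Rates.** Take $L$ large enough that all $o(L)$ terms are below $\eta N\beta'$. Lemmas 2 and 3, together with (4) and $H(X)-I(X_1;X_2)=a_1+a_2$, give
$$H(Z_k'|Y_d',W')\le N\beta'(m+O(\eta)),$$
$$H(Z_k',Y_d^{(1)},Y_d^{(2)}|W')\le N\beta'(2-g+O(\eta)).$$
When $f(d)=j$, Lemmas 3 and 4(c) give $H(B_{j,f}|Y_d^{(j)},W')=O(\eta)N\beta'$. By (8),
$$H(P_d|Y_d^{(1)},Y_d^{(2)},W')\le N\big(H(X')-2\beta'\big)+O(\eta)N\beta'.$$
Adding the last two displays,
$$H(Z_k',Y_d'|W')\le N\big(H(X')-\beta'g+O(\eta)\beta'\big).$$

**Decoding.** Suppose $d_k=j$. By (4) and Lemma 3, every $B_{j,f}$ has entropy $O(\eta)N\beta'$ given $(Z_k',Y_d',W')$. On segments with $f(d)=j$, the requested file is part of $P_d$. On the other segments, $P_d$ contains $X'_{\bar j,f}$ and $C_{j,f}$, so (7) applies. The whole requested file therefore has conditional entropy $O(\eta)N\beta'$.

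Lemma 1(ii) now gives
$$G_K\big((m+O(\eta))\beta';X'\big)\ge\beta'(g-O(\eta)).$$
Since $G_K$ is concave and nonnegative, it follows that $G_K(m\beta';X')\ge\beta'(g-O(\eta))$. The constants do not depend on $X'$, so $\gamma_K(m)\ge g-O(\eta)$. ∎

**Remark 1.** For an arbitrary source, the gain $\beta\gamma_K(m)$ is thus approached by converting schemes designed for the DSBS. No larger multiple of $\beta$ can be guaranteed for all sources.

## VI. Separating the Extremes with Four Receivers

### A. A bound beyond entropies

For two independent unit files and four receivers, the pair $(M,R)=(2/3,1)$ is achievable [7, Thm. 1]. Combined with Theorem 1 and Example 1, this shows that a decomposable source with $a_1=a_2=a$ has
$$G_4(M;X^\circ)=a/3\qquad\text{for }M\ge2a/3. \tag{9}$$

**Theorem 3.** For fixed $m>0$ and $\pi>0$, every $p$-close source satisfies
$$G_4(m\beta;X)\le\Big(\frac{18}{55}+O(\eta)\Big)\beta.$$
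In particular, $\gamma_4(m)\le\frac{18}{55}=\frac13-\frac1{165}$ for every $m>0$.

*Proof.* We use the scheme and notation of Sec. V-A. Consider the six demands in which each file is requested twice. For each of them, the sets $\{f:f(d)\ne1\}$ and $\{f:f(d)\ne2\}$ are complementary. We can therefore fix $j$ such that the average weight of $\{f:f(d)\ne j\}$ over these six demands is at most $1/2$.

Let $\mathsf H_*$ denote $\mathsf H$ with additional conditioning on $X^n_{\bar j}$, so that $\mathsf H_*(X^n)\approx1$. For a set $D$ of receivers, let $d$ be the demand in which exactly the members of $D$ request file $j$, and write
$$Y_D=Y_d,\qquad T_D=\{f:f(d)\ne j\},\qquad y_D=\mathsf H_*(X^n|Y_D).$$
Let $y$ be the average of $y_D$ over the six pairs $D$. We will show that a large gain forces $y$ to be large, while Lemma 4 forces it to be small.

By (4),
$$\mathsf H_*(X^n|Z_k,Y_D)\approx0\ \ (k\in D),\qquad \mathsf H_*(X^n|Z_k,Y_D)\gtrsim g\ \ (k\notin D). \tag{10}$$
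In the second case, receiver $k$ decodes $X^n_{\bar j}$, so the quantity is $\gtrsim\mathsf H(X^n)-\mathsf H(Z_k)-\mathsf H(Y_D)$.

*Step 1: a lower bound on $y$.* This step is a chain-rule argument in the style of the converses in [8], [17]. By (10), $\mathsf H_*(Z_k|Y_D)\approx y_D$ for $k\in D$, and $\mathsf H_*(Z_i|Y_D)\lesssim y_D-g$ for $i\notin D$. Hence, for $k\in D$ and any set $Q$ of receivers disjoint from $D$,
$$\mathsf H_*(Z_k|Z_Q)\ge\mathsf H_*(Z_k|Y_D)-\sum_{i\in Q}\mathsf H_*(Z_i|Y_D)\gtrsim|Q|g-(|Q|-1)y_D.$$
Taking $D=\{2\}$, $\{3,4\}$ and $\{4\}$ in turn, and using $y_{\{4\}}\lesssim\mathsf H_*(Z_4)$, we obtain
$$\begin{aligned}
\mathsf H_*(Z_2|Z_1)&\gtrsim g,\\
\mathsf H_*(Z_3|Z_1,Z_2)&\gtrsim2g-y_{\{3,4\}},\\
\mathsf H_*(Z_4|Z_1,Z_2,Z_3)&\gtrsim3g-2\mathsf H_*(Z_4).
\end{aligned}$$
The last entropy is nonnegative, so its lower bound may be halved. The chain rule then gives
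$$1\gtrsim\mathsf H_*(Z_1)-\mathsf H_*(Z_4)+\tfrac92g-y_{\{3,4\}}.$$
The same holds for every ordering of the receivers. Averaging over the orderings,
$$9g\lesssim2+2y. \tag{11}$$

*Step 2: an upper bound on $y$.* For $T\subseteq\mathcal F$, define
$$\rho_k(T)=\mathsf H_*(X^n|Z_k,E_{\mathcal F\setminus T})=\mathsf H_*(X^n)-\mathsf H_*(Z_k,E_{\mathcal F\setminus T}).$$
Submodularity of entropy and Lemma 4(a) give, respectively,
$$\rho_k(T)+\rho_k(T')\le\rho_k(T\cup T')+\rho_k(T\cap T'), \tag{12}$$
$$\rho_k(T)\lesssim\rho_k(T')+w(T\setminus T'). \tag{13}$$

By Lemma 4(c), $\mathsf H_*(E_{\mathcal F\setminus T_D}|Y_D)\approx0$. By Lemma 4(a) and (b), $\mathsf H_*(X^n|E_{\mathcal F\setminus T_D})\approx w(T_D)$. Put $s_D=w(T_D)-y_D$. Then (10) yields
$$\rho_k(T_D)\gtrsim g\ \ (k\notin D),\qquad \rho_k(T_D)\lesssim\mathsf H_*(Y_D|E_{\mathcal F\setminus T_D})\approx s_D\ \ (k\in D). \tag{14}$$
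By the choice of $j$, the average $s$ of $s_D$ over the six pairs is at most $1/2-y$.

Abbreviate the pair $\{i,k\}$ to $ik$. Associate with each $f$ the graph on the four receivers whose edges are the pairs $ik$ with $f\in T_{ik}$. Let $e$ be its number of edges and $\delta_k$ the degree of $k$. Let $\mathbb E_w$ denote the average over $f$ with weights $w_f$.

For distinct receivers $i,k,l$, (13) and (14) give
$$g\lesssim\rho_k(T_{il})\lesssim s_{ik}+w(T_{il}\setminus T_{ik}).$$
For fixed $i$, exactly $\delta_i(3-\delta_i)$ choices of $(l,k)$ make $il$ an edge and $ik$ a non-edge. Summing over the 24 ordered triples,
$$24g\lesssim24s+\mathbb E_w\sum_i\delta_i(3-\delta_i). \tag{15}$$

Next, fix $k$ and consider the three pairs $D$ that avoid $k$. For $t=1,2,3$, let $A_t$ be the set of $f$ lying in at least $t$ of the three sets $T_D$. Three applications of (12), followed by (13) and (14), give for every $i\ne k$
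$$3g\lesssim\sum_D\rho_k(T_D)\le\sum_{t=1}^3\rho_k(A_t)\lesssim3s_{ik}+\sum_{t=1}^3w(A_t\setminus T_{ik}).$$
Each $f$ lies in exactly $e-\delta_k$ of the sets $A_t$, and outside $T_{ik}$ for exactly $3-\delta_k$ values of $i$. Summing over the 12 ordered pairs $(k,i)$,
$$36g\lesssim36s+\mathbb E_w\sum_k(e-\delta_k)(3-\delta_k). \tag{16}$$

Add (15) and (16). Since $\sum_k\delta_k=2e$,
$$60g\lesssim60s+\mathbb E_w\big[e(12-2e)\big]\le60s+18.$$
With $s\le1/2-y$, this reads
$$g+y\lesssim\tfrac45. \tag{17}$$
Adding twice (17) to (11) gives $11g\lesssim18/5$, which is the first claim. The second follows by letting $p\to0$ along the DSBS. ∎

### B. Illustration of results: doubly symmetric binary source

Let $X$ be the DSBS with crossover probability $p$, so that $H(X_1)=H(X_2)=1$ and $\beta=h(p)$. Let $X_1^\circ=(V,A)$ and $X_2^\circ=(V,B)$, where $V,A,B$ are independent with entropies $1-h(p)$, $h(p)$ and $h(p)$. The two sources have the same marginal and joint entropies.

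**Corollary 2.** Fix $m\ge2/3$, and let $M=mh(p)$. For all sufficiently small $p$,
$$R_4^*(M;X^\circ)=1+\tfrac23h(p)-M,$$
$$R_4^*(M;X)\ge R_4^*(M;X^\circ)+\Big(\frac1{165}-O(\eta)\Big)h(p).$$
In particular, the four-receiver rate-memory function is not determined by $H(X_1)$, $H(X_2)$ and $H(X_1,X_2)$.

*Proof.* For $X^\circ$, apply the code of [7] to the compressed sequences $A^n$ and $B^n$, using memory $\frac23h(p)$ and rate $h(p)$. Fill the rest of every cache with the same part of the compressed $V^n$, and broadcast the remainder. This is possible for small $p$, and it is optimal by (9). For $X$, use $R_4^*(M;X)\ge H(X)-M-G_4(M;X)$ and Theorem 3. ∎

**Remark 2.** At $M=\frac23h(p)$, the lower bound of [2, Thm. 1] equals $1-h(p)/6$, and Example 1 raises it to $1$ for four receivers. No bound that depends only on the three entropies can exceed $1$, because $X^\circ$ achieves that rate. The single-receiver optimum of [9] is also at most $1$. Corollary 2 shows that, for small $p$, the optimal rate of the DSBS is strictly larger.

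## VII. Concluding Remarks

For two files and any number of receivers, we have shown that decomposable sources need the least rate among sources with given entropies. When the cache capacity is a fixed multiple of the smaller conditional entropy, $p$-close sources have the least normalized gain in the limit $p\to0$. With four receivers, the two extremes differ by a constant fraction of the conditional entropy, whatever scheme is used.

We have not evaluated $\gamma_K(m)$, and we do not claim that $18/55$ is sharp. The strict separation is proved only for four receivers and sufficiently small $p$. We do not know whether it holds for every DSBS with $0<p<1/2$, or for five or more receivers.
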